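# Learning a Concave-Quadratic Follower's Objective over Convex Feasible Sets with Total Error Θ(n log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated bilevel games in which the leader learns the follower's quadratic objective function from his optimal replies. The follower has $n$ variables, so there are of the order of $n^2$ unknown coefficients. We assume that his objective is concave, that his feasible sets are convex, and that his objective is bounded by a known constant $K$ on a known symmetric convex body containing these sets. We give a deterministic method whose total error in the objective function values is $O(Kn\log n)$, however many rounds are played. The multiplicative weight update method of Molan, Schmidt, and Thürauf has an error bound that grows with the square root of the number of rounds. The best bounds for online inverse linear optimization give $O(Kn^2)$ on a cube and $O(Kn^{3/2})$ on a ball. On both bodies, we prove a matching lower bound of $\Omega(Kn\log n)$ for worst-case sequences of leader decisions, even for randomized methods. We also show that neither convexity nor concavity can be dropped.

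*Key words and phrases.* Bilevel optimization, Inverse optimization, Online learning, Quadratic programming, Log-determinant regularization.

## 1. Introduction

Bilevel optimization models situations in which a leader decides first and a follower replies optimally. To anticipate this reply, the leader needs the follower's objective function, which she often does not have. If the game is repeated, she can estimate the function from past replies. The question is then how much error she has to accumulate while doing so.

Molan et al. (2025) study this question for a quadratic objective $y^\top Qy+c^\top y$ with $y\in\mathbb R^n$. They normalize the $d$ unknown coefficients in the $\ell_1$-norm, assume their signs to be known, and apply the multiplicative weight update (MWU) method. With the best constant learning rate, their Theorem 1 bounds the total error after $T$ rounds by $O(K\sqrt{T\log d})$, where $K$ measures the size of the feasible sets. They focus on concave objectives, and both of their applications have a polyhedral lower level. Their proof uses neither property.

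Our main contribution is to determine the optimal error when these two properties are used. Suppose that the lower level is convex and that the objective is bounded by $K$ on a known symmetric convex body containing the feasible sets. We prove that a total error of
$$2000\,K\,n\ln(200n)$$
can be guaranteed for all horizons at once (Theorem 1). The estimates are concave, and they respect any known signs or entries. On cubes and balls, the order $Kn\log n$ is optimal against worst-case leader decisions (Theorem 2). The bound is thus almost linear in the number of variables, although the number of coefficients is quadratic.

The problem belongs to online inverse optimization, which goes back to Bärmann et al. (2017, 2018); see also Dong et al. (2018) and Chen and Kılınç-Karzan (2020) for nonlinear objectives. For linear objectives in dimension $d$, bounds that are logarithmic in $T$ are due to Gollapudi et al. (2021), Besbes et al. (2025), and Sakaue et al. (2025). In the Euclidean normalization, Cai et al. (2026) obtain $O(d)$ for all horizons with an efficient method. Sakaue (2026) reaches the optimal order $O(\sqrt d)$. Gupta et al. (2026) do so deterministically in polynomial time, and Zhou (2026) reduces the work per round to $O(d^2)$.

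These results apply to quadratic objectives through the map $y\mapsto(y,yy^\top)$, with $d=n(n+3)/2$. The resulting bound is $O(\sqrt d)$ times the Euclidean radii of the coefficient set and of the lifted feasible sets. The table compares it with our results for concave objectives and convex feasible sets.

| Normalization | Lifted $O(\sqrt d)$ bound | Theorem 1 | Lower bound (Theorem 2) |
|---|---|---|---|
| Values bounded by 1 on a cube | $O(n^2)$ | $O(n\log n)$ | $\Omega(n\log n)$ |
| Values bounded by 1 on a ball | $O(n^{3/2})$ | $O(n\log n)$ | $\Omega(n\log n)$ |
| Coefficients of $\ell_1$-norm 1, $y\in[-1,1]^n$ | $O(n^2)$ | $O(n\log n)$ | $\Omega(n)$ |

The lifting discards one piece of information. On a convex set, the error of a round is at least the curvature of the objective between the anticipated and the observed reply. We show that this curvature also controls the cost of a step taken with a log-determinant regularizer, so that this cost can be charged to the error itself.

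Several tools are borrowed. The log-determinant regularizer was analyzed for online semidefinite problems by Christiano (2014) and Moridomi et al. (2017). Our treatment of $c$ follows the online Newton step of Hazan et al. (2007), which Sakaue et al. (2025) brought to inverse optimization. The self-normalized weights that remove the horizon, and the induction that justifies them, are due to Cai et al. (2026). Determinant arguments for counting rounds appear in Gupta et al. (2026) and Zhou (2026). Chen and Kılınç-Karzan (2020) relate the error to the distance between replies for strongly convex problems. Our lower bounds extend the sign-guessing argument of Sakaue et al. (2025). To the best of our knowledge, the charging argument, the multiscale lower-bound construction, and the rate $n\log n$ are new.

Section 2 fixes the model. Section 3 presents and analyzes the method, and Section 4 contains the lower bounds. Section 5 revisits two applications, and Section 6 lists open questions.

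## 2. Problem Statement

Let $n\ge2$. For $c\in\mathbb R^n$ and a symmetric matrix $Q\in\mathbb R^{n\times n}$, we write $\theta=(c,Q)$ and $f_\theta(y):=y^\top Qy+c^\top y$. These pairs form a space of dimension $d=n(n+3)/2$ with inner product $\langle\theta,\theta'\rangle=c^\top c'+\operatorname{tr}(QQ')$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For $H\succeq0$, we set $\|z\|_H^2:=\langle z,Hz\rangle$.

We consider the optimistic bilevel problem
$$\max_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad y\in\arg\max_{y'\in Y(x)}\ \varphi_\theta(x,y'),\tag{P($\theta$)}$$
where $\varphi_\theta(x,y):=f_\theta(y)+p(x,y)$. The sets $Y(x)$ and the term $p$ are known to the leader. The model of Molan et al. (2025) is the case $p=0$. The true parameter $\theta^*=(c^*,Q^*)$ is unknown.

In round $t=1,2,\dots$, the leader forms an estimate $\theta_t=(c_t,Q_t)$ and computes a solution $(x_t,\bar y_t)$ of $\mathrm P(\theta_t)$. She plays $x_t$ and observes a maximizer $y_t$ of $\varphi_{\theta^*}(x_t,\cdot)$ over $Y(x_t)$. The two replies are compared by
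$$R_t:=\varphi_{\theta^*}(x_t,y_t)-\varphi_{\theta^*}(x_t,\bar y_t)\ge0,\qquad \bar R_t:=\varphi_{\theta_t}(x_t,\bar y_t)-\varphi_{\theta_t}(x_t,y_t)\ge0 .$$
The *error* of round $t$ is $E_t:=R_t+\bar R_t$. The term $p$ cancels in this sum, and we get
$$E_t=\langle\theta_t-\theta^*,g_t\rangle,\qquad g_t:=\big(\bar y_t-y_t,\ \bar y_t\bar y_t^\top-y_ty_t^\top\big).\tag{1}$$
This is the quantity in Theorem 1 of Molan et al. (2025). For learning rates $\eta_t\in(0,1/2]$ and $d$ unknown coefficients, that theorem states $\sum_t\eta_tE_t\le K(\ln d+\sum_t\eta_t^2)$. We bound the unweighted sum $\sum_tE_t$.

## 3. A Log-Determinant Method

We need two assumptions.

**Assumption 1.** *Every set $Y(x)$ is compact and convex, and $p(x,\cdot)$ is continuous and concave on it.*

This is the usual setting in which the lower level can be replaced by its optimality conditions. No bound on $p$ is required.

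**Assumption 2.** *The leader knows a constant $K>0$, a convex body $\mathcal Y=-\mathcal Y$ containing every $Y(x)$, and a closed convex set $\Theta\ni\theta^*$ such that*
$$Q\preceq0\quad\text{and}\quad|f_\theta(y)|\le K\qquad\text{for all }\theta=(c,Q)\in\Theta,\ y\in\mathcal Y .$$

The set $\Theta$ may consist of all pairs with these two properties, or it may encode further knowledge such as signs and entries. Unlike Molan et al. (2025), we need neither known signs nor an $\ell_1$-normalization. On the other hand, their theorem needs neither convexity nor concavity. It also bounds only the unknown coefficients and only differences of feasible points. Corollary 1 below relates the two settings.

Both assumptions and the errors $E_t$ are invariant under invertible linear changes of the variable $y$. By the theorem of John (1948), a symmetric convex body can be mapped linearly to one that contains the Euclidean unit ball and lies in the ball of radius $\sqrt n$. For a box or a ball, rescaling the coordinates suffices. We use such coordinates and divide the follower's objective by $K$. Algorithm 1 is stated in this normalization.

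---

**Algorithm 1** A Log-Determinant Method

**Input:** The set $\Theta$.
**Output:** A sequence of estimates $\theta_1,\theta_2,\ldots\in\Theta$.

1. Set $\nu\leftarrow200n$, $\varepsilon\leftarrow\nu^{-11}$, $H_1\leftarrow I_d$, and $L_1(\theta):=\|\theta\|^2-20\ln\det(\varepsilon I-Q)$.
2. **For** $t=1,2,\dots$ perform Lines 3–7.
3. Compute $\theta_t\leftarrow\arg\min_{\theta\in\Theta}L_t(\theta)$.
4. Solve $\mathrm P(\theta_t)$ to obtain $(x_t,\bar y_t)$. Play $x_t$ and observe $y_t$.
5. Set $u_t\leftarrow\bar y_t-y_t$, compute $g_t$ by (1), and set $s_t\leftarrow\|g_t\|_{H_t^{-1}}$.
6. Set $\gamma_t\leftarrow1/(\nu s_t)$, or $\gamma_t\leftarrow0$ if $g_t=0$. Set $H_{t+1}\leftarrow H_t+\gamma_tg_tg_t^\top$.
7. Set $L_{t+1}\leftarrow L_t+\ell_t$, where
$$\ell_t(\theta):=\langle g_t,\theta-\theta_t\rangle+\tfrac1{100}\big(u_t^\top(c-c_t)\big)^2+\gamma_t\langle g_t,\theta-\theta_t\rangle^2 .$$

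---

The function $L_t$ is a strictly convex quadratic plus one log-determinant term. Hence, Line 3 is a convex problem with a unique solution, and its size does not grow with $t$. We assume that it is solved exactly. The log-determinant serves to learn $Q$, and the second term of $\ell_t$ serves to learn $c$. The third term ensures that only polynomially many rounds matter.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Then, for every $T$, the output of Algorithm 1 satisfies*
$$0\le\sum_{t=1}^TE_t\le2000\,K\,n\ln(200n).$$
*The same is true if Line 4 selects any $x_t$ with $Y(x_t)\neq\emptyset$, and for any choice of the maximizers $\bar y_t$ and $y_t$.*

We prepare the proof with three lemmas, all in the normalization above, so that $K=1$. For $\theta\in\Theta$ and $y\in\mathcal Y$, we have
$$|c^\top y|+|y^\top Qy|=\max\{|f_\theta(y)|,|f_\theta(-y)|\}\le1.$$
Thus, $\|c\|\le1$, $0\preceq-Q\preceq I$, and $\|\theta\|^2\le2n$. In particular, $\Theta$ is compact.

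Let $m_t:=\bar y_t+y_t$ and $W_t:=(u_tm_t^\top+m_tu_t^\top)/2$, so that $g_t=(u_t,W_t)$. Since $u_t,m_t\in2\mathcal Y$, every $\theta\in\Theta$ satisfies
$$\|u_t\|^2,\ \|m_t\|^2\le4n,\qquad -u_t^\top Qu_t,\ -m_t^\top Qm_t\le4.\tag{2}$$
Moreover, $E_t\le4$ and $s_t^2\le\|g_t\|^2\le4n+2n^2\le4n^2$.

The first lemma is the only place where Assumption 1 is used.

**Lemma 1.** *For every $t$, we have*
$$-u_t^\top Q^*u_t-u_t^\top Q_tu_t\le E_t\qquad\text{and}\qquad\big(u_t^\top(c_t-c^*)\big)^2\le24E_t .$$

*Proof.* Write $\varphi:=\varphi_{\theta^*}(x_t,\cdot)$ and let $\lambda\in(0,1)$. The point $y_t+\lambda u_t$ is feasible. Optimality of $y_t$ and concavity of $p(x_t,\cdot)$ give
$$\varphi(y_t)\ge\varphi(y_t+\lambda u_t)\ge(1-\lambda)\varphi(y_t)+\lambda\varphi(\bar y_t)-\lambda(1-\lambda)u_t^\top Q^*u_t .$$
We rearrange, divide by $\lambda$, and let $\lambda\to0$ to obtain $R_t\ge-u_t^\top Q^*u_t$. Exchanging the roles of the two replies gives $\bar R_t\ge-u_t^\top Q_tu_t$. This proves the first claim.

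By (1), we have $u_t^\top(c_t-c^*)=E_t-u_t^\top Q_tm_t+u_t^\top Q^*m_t$. The Cauchy–Schwarz inequality for $-Q_t$ and $-Q^*$, together with (2) and the first claim, yields
$$|u_t^\top(c_t-c^*)|\le E_t+2\sqrt{-u_t^\top Q_tu_t}+2\sqrt{-u_t^\top Q^*u_t}\le E_t+2\sqrt{2E_t}.$$
Now use $E_t\le2\sqrt{E_t}$ and $(2+2\sqrt2)^2<24$. ∎

Next, we bound the decrease
$$\delta_t:=L_t(\theta_t)-L_{t+1}(\theta_{t+1})$$
of the optimal value in Line 3. Let $M_t:=I_n+\frac1{100}\sum_{j<t}u_ju_j^\top$ and $P_t:=\varepsilon I-Q_t$. For positive definite $P$ and $P'$, let
$$D(P',P):=\operatorname{tr}(P^{-1}P')-\ln\det(P^{-1}P')-n\ge0$$
be the Bregman divergence of $-\ln\det$. Since $\theta_t$ minimizes $L_t$ over the convex set $\Theta$, the difference $L_t(\theta)-L_t(\theta_t)$ is at least the Bregman divergence of $L_t$. That is,
$$L_t(\theta)-L_t(\theta_t)\ge\|\theta-\theta_t\|_{H_t}^2+\|c-c_t\|^2_{M_t-I}+20\,D(\varepsilon I-Q,P_t)\qquad\text{for all }\theta\in\Theta.\tag{3}$$

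**Lemma 2.** *For every $t$, we have*
$$\delta_t\le\tfrac14s_t^2\qquad\text{and}\qquad\delta_t\le\tfrac14u_t^\top M_{t+1}^{-1}u_t+\tfrac14E_t+n\varepsilon .$$

*Proof.* By definition, $\delta_t=-\ell_t(\theta_{t+1})-\big(L_t(\theta_{t+1})-L_t(\theta_t)\big)$. Keeping only the linear term of $\ell_t$ and the first term of (3), we get
$$\delta_t\le-\langle g_t,\theta_{t+1}-\theta_t\rangle-\|\theta_{t+1}-\theta_t\|_{H_t}^2\le s_t^2/4 .$$

For the second bound, let $z:=c_{t+1}-c_t$. We keep the first two terms of $\ell_t$ and all terms of (3), and we use $\|\theta_{t+1}-\theta_t\|^2_{H_t}\ge\|z\|^2$. Since $Q_{t+1}-Q_t=P_t-P_{t+1}$, this gives
$$\delta_t\le\Big[-u_t^\top z-\|z\|_{M_{t+1}}^2\Big]+\Big[\operatorname{tr}\big(W_t(P_{t+1}-P_t)\big)-20\,D(P_{t+1},P_t)\Big].$$
The first bracket is at most $\frac14u_t^\top M_{t+1}^{-1}u_t$.

For the second bracket, let $Z:=P_t^{1/2}W_tP_t^{1/2}/20$. This matrix is the symmetric part of a rank-one matrix, so
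$$\|Z\|_F^2\le(u_t^\top P_tu_t)(m_t^\top P_tm_t)/400 .$$
By (2), both factors are at most $4+4n\varepsilon\le5$, and thus $\|Z\|_F\le1/4$. By Lemma 1, we also have $u_t^\top P_tu_t\le E_t+4n\varepsilon$. Lemma 5 in Appendix A, applied to $W_t/20$, now bounds the second bracket by
$$20\|Z\|_F^2\le\tfrac5{20}(E_t+4n\varepsilon)=\tfrac14E_t+n\varepsilon .\qquad∎$$

We use the first bound of Lemma 2 if $s_t$ is tiny and the second one otherwise.

**Lemma 3.** *For every $T$, we have $\sum_{t\le T}\delta_t\le\frac14\sum_{t\le T}E_t+275\,n\ln\nu+2n$.*

*Proof.* Rounds with $g_t=0$ have $\delta_t=0$. Every other round $t\le T$ lies in exactly one of the sets
$$S_j:=\{t\le T:\ n2^{-j}<s_t\le2n2^{-j}\},\qquad j=0,1,2,\dots$$

*Step 1: We show that $|S_j|\le\nu^22^{3j/2}$.* Put $\omega:=2^{-j}$ and $\sigma:=2n\omega$, and let $t_1<\dots<t_N$ be the elements of $S_j$. Define
$$\tilde H_i:=I_d+\frac1{\nu\sigma}\sum_{l<i}g_{t_l}g_{t_l}^\top .$$
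Since $\gamma_{t_l}\ge1/(\nu\sigma)$, we have $\tilde H_i\preceq H_{t_i}$ and hence $g_{t_i}^\top\tilde H_i^{-1}g_{t_i}>\sigma^2/4$. Each update therefore multiplies the determinant by at least $1+\sigma/(4\nu)\ge e^{\sigma/(5\nu)}$, where we use $\sigma\le\nu$. The inequality of arithmetic and geometric means and $\|g_t\|^2\le4n^2$ give
$$e^{N\sigma/(5\nu)}\le\det\tilde H_{N+1}\le\Big(1+\frac{4n^2N}{\nu\sigma d}\Big)^d .$$
With $\zeta:=N\sigma/(\nu d)$, this implies
$$\zeta/5\le\ln(1+\zeta/\omega^2)\le5(\zeta/\omega^2)^{1/5}.$$
Hence, $\zeta\le25^{5/4}\omega^{-1/2}\le56\,\omega^{-1/2}$. Using $d\le2n^2$, we obtain $N\le56\,\nu n\,\omega^{-3/2}\le\nu^2\omega^{-3/2}$.

*Step 2: Rounds with small $s_t$.* Let $J$ be the smallest integer with $2^{J/2}\ge4n\nu^2$. Then $2^{J/2}\le\nu^3$. Step 1 and the first bound of Lemma 2 yield
$$\sum_{j\ge J}\sum_{t\in S_j}\delta_t\le\sum_{j\ge J}n^24^{-j}\,\nu^22^{3j/2}\le4n^2\nu^22^{-J/2}\le n .$$

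*Step 3: The remaining rounds.* By Step 1, the set $S:=\bigcup_{j<J}S_j$ has at most $\nu^22^{3J/2}\le\nu^{11}$ elements. Let $\tilde M_t:=I_n+\frac1{100}\sum_{j\in S,\,j<t}u_ju_j^\top$, so that $\tilde M_t\preceq M_t$. For $t\in S$, we have
$$\tfrac1{100}u_t^\top M_{t+1}^{-1}u_t\le\tfrac1{100}u_t^\top\tilde M_{t+1}^{-1}u_t=1-\frac{\det\tilde M_t}{\det\tilde M_{t+1}}\le\ln\frac{\det\tilde M_{t+1}}{\det\tilde M_t}.$$
By (2), the right-hand sides sum to $\ln\det\tilde M_{T+1}\le n\ln(1+|S|/25)\le11\,n\ln\nu$. The second bound of Lemma 2 and $|S|\varepsilon\le1$ now give
$$\sum_{t\in S}\delta_t\le275\,n\ln\nu+\tfrac14\sum_{t\le T}E_t+n .\qquad∎$$

*Proof of Theorem 1.* Let $\Phi_t:=L_t(\theta^*)-L_t(\theta_t)\ge0$ and $\Lambda:=500\,n\ln\nu$. Since $\ln(200n)\le5n$, we have $\Lambda\le\nu^2/16$. We prove by induction on $T\ge0$ that
$$\Phi_{T+1}+\tfrac14\sum_{t\le T}E_t\le\Lambda.\tag{4}$$
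On $\Theta$, the eigenvalues of $\varepsilon I-Q$ lie in $[\varepsilon,1+\varepsilon]$. Thus,
$$\Phi_1\le2n+20\,n\ln\frac{1+\varepsilon}{\varepsilon}\le3n+220\,n\ln\nu,$$
which settles the case $T=0$.

Let $T\ge1$ and assume (4) for all smaller values. For $t\le T$, Inequality (3) and the induction hypothesis give $\|\theta^*-\theta_t\|^2_{H_t}\le\Phi_t\le\nu^2/16$. By (1) and the Cauchy–Schwarz inequality, it follows that $E_t\le\nu s_t/4$, and so $\gamma_tE_t^2\le E_t/4$. Together with Lemma 1, this shows
$$\ell_t(\theta^*)\le-E_t+\tfrac{24}{100}E_t+\tfrac14E_t\le-\tfrac12E_t .$$
We sum the identity $\Phi_{t+1}=\Phi_t+\ell_t(\theta^*)+\delta_t$ over $t\le T$ and apply Lemma 3 to obtain
$$\Phi_{T+1}\le\Phi_1-\tfrac14\sum_{t\le T}E_t+275\,n\ln\nu+2n\le495\,n\ln\nu+5n-\tfrac14\sum_{t\le T}E_t .$$
This proves (4). Hence, $\sum_{t\le T}E_t\le4\Lambda$, and undoing the normalization multiplies this bound by $K$. The argument used no property of $x_t$. ∎

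We now return to the original coordinates and to the normalization of Molan et al. (2025).

**Corollary 1.** *Suppose that Assumption 1 holds, that $Q^*\preceq0$, that $\sum_i|c_i^*|+\sum_{i,j}|Q^*_{ij}|\le1$, and that $Y(x)\subseteq[-\rho,\rho]^n$ for all $x$ and a known $\rho>0$. Then Algorithm 1 achieves*
$$\sum_{t=1}^\infty E_t\le2000\max\{\rho,\rho^2\}\,n\ln(200n)$$
*with concave estimates that respect all known entries and all known weak sign constraints.*

*Proof.* Take $\mathcal Y=[-\rho,\rho]^n$. Define $\Theta$ by $Q\preceq0$, the $\ell_1$-bound, and the known entries and signs. Then Assumption 2 holds with $K=\max\{\rho,\rho^2\}$. ∎

Here, $\Theta$ is described by linear inequalities and one semidefinite constraint. If every $Y(x)$ contains the origin and Assumption 2 of Molan et al. (2025) holds with a constant $K>0$, we may take $\rho=\min\{K,\sqrt K\}$. The factor $\max\{\rho,\rho^2\}$ then equals their $K$.

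**Corollary 2.** *Under the assumptions of Theorem 1, we have $E_t\to0$. If, in addition, $Q^*\preceq-\mu I$ for some $\mu>0$, then*
$$\sum_{t=1}^\infty\|\bar y_t-y_t\|^2\le\frac{2000\,K}{\mu}\,n\ln(200n).$$

*Proof.* The errors are nonnegative and summable. The first inequality of Lemma 1 does not depend on the normalization and gives $\mu\|\bar y_t-y_t\|^2\le E_t$. ∎

## 4. Lower Bounds

Theorem 1 holds for all sequences of leader decisions, and we now show that it is optimal among such guarantees. Throughout this section, $p=0$. The leader's decision consists of two points, and $Y(x)$ is the segment between them. If $F$ is constant and there are no further upper-level constraints, every decision is optimal for the leader. A prescribed sequence of segments then amounts to a way of breaking ties in Line 4.

A *learner* is any rule, possibly randomized, that selects $\bar y_t\in Y(x_t)$ based on $Y(x_t)$ and all earlier observations. It need not form an estimate. We bound $\sum_tR_t$ from below, which is at most $\sum_tE_t$ whenever the latter is defined.

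**Theorem 2.** *There are absolute constants $\kappa>0$ and $n_0$ such that, for every $n\ge n_0$ and every learner, each of the following instances exists and has at most $n^2$ rounds.*

*(i) Let $\mathcal Y$ be a cube or a Euclidean ball centered at the origin, and let $K>0$. There are a concave quadratic objective bounded by $K$ on $\mathcal Y$ and segments in $\mathcal Y$ such that $\mathbb E\sum_tR_t\ge\kappa Kn\ln n$.*

*(ii) There are a concave quadratic objective with $\sum_i|c^*_i|+\sum_{i,j}|Q^*_{ij}|=1$ and segments in $[-1,1]^n$ such that $\mathbb E\sum_tR_t\ge\kappa n$. The positions of the negative coefficients depend only on $n$.*

*(iii) Let $\mathcal Y$ be a Euclidean ball centered at the origin, and let $K>0$. There is a quadratic objective bounded by $K$ on $\mathcal Y$ with $\mathbb E\sum_tR_t\ge\kappa Kn^{3/2}$. This holds for a concave objective with two-point feasible sets in $\mathcal Y$, and also for an indefinite objective with segments in $\mathcal Y$.*

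All parts rest on one lemma.

**Lemma 4.** *Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs, and let $a_1,\dots,a_T>0$ be constants. For each $\sigma$, let $f^\sigma$ be an objective, and let the feasible set of round $t$ be $\{v_t+\lambda w_t:\lambda\in[-1,1]\}$. Suppose that $v_t$ and $w_t\neq0$ depend only on $\sigma_1,\dots,\sigma_{t-1}$ and that*
$$f^\sigma(v_t+\lambda w_t)=f^\sigma(v_t)+2a_t\sigma_t\lambda-b_t\lambda^2\qquad\text{with }0\le b_t\le a_t.\tag{5}$$
*Then, for every learner and every event $\mathcal G$ of probability at least $3/4$, some $\sigma\in\mathcal G$ satisfies $\mathbb E\sum_tR_t\ge\frac14\sum_ta_t$. For the feasible sets $\{v_t\pm w_t\}$, the same holds without any restriction on $b_t$.*

*Proof.* If the learner is undefined on some histories, we extend it arbitrarily. By (5), the unique optimal reply is $\lambda=\sigma_t$. The learner's choice $\bar\lambda_t$ thus depends only on the earlier signs and its own randomness. Hence, $\sigma_t\bar\lambda_t\le0$ holds with probability at least $1/2$. In that case, $R_t\ge2a_t-b_t\ge a_t$ for segments, and $R_t=4a_t$ for two-point sets.

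Let $A:=\sum_ta_t$ and $X:=\sum_ta_t\mathbf 1[\sigma_t\bar\lambda_t\le0]$. Then $X\le\sum_tR_t$, $X\le A$, and $\mathbb EX\ge A/2$. It follows that $\mathbb E[X\mathbf 1_{\mathcal G}]\ge A/4$, and so $\mathbb E[X\mid\sigma]\ge A/4$ for some $\sigma\in\mathcal G$. ∎

*Proof of Theorem 2.* Let $N$ be the largest power of 4 with $3N\le n$, so that $N>n/12$. Let $V\in\{\pm1\}^{N\times N}$ be a Hadamard matrix, that is, $V^\top V=NI$. The unit vectors of $\mathbb R^N$ are denoted by $e_i$. Coordinates that are not mentioned vanish on all feasible sets and do not enter the objective. In all constructions, $c^*=0$.

*(i)* After scaling, $\mathcal Y$ is the cube $[-2,2]^n$ or the ball of radius $\sqrt{8N}$. Let $\mathcal K:=\{\sqrt N,2\sqrt N,4\sqrt N,\dots,N/2\}$. This set has $\frac12\log_2N$ elements, and they sum to less than $N$. Choose disjoint sets $I_k\subseteq\{1,\dots,N\}$ with $|I_k|=k$ for $k\in\mathcal K$.

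Define $B\in\mathbb R^{N\times N}$ by $B_{ij}:=\sigma_{ij}/(2k)$ for $i\in I_k$, with independent uniform signs $\sigma_{ij}$. All other rows are zero. Let $B^{<k}$ be the matrix that retains only the rows in the sets $I_{k'}$ with $k'<k$. For $y=(y',y'')\in\mathbb R^N\times\mathbb R^N$, we set
$$f(y):=-\|V^\top y'-BV^\top y''\|^2/N^2,$$
which is concave.

There is one round for each triple $(k,i,j)$ with $k\in\mathcal K$, $i\in I_k$, and $j\le N$, in increasing order of $k$. In this round, we use
$$v:=(Ve_i,\,0),\qquad w:=(VB^{<k}e_j,\ Ve_j).$$
These vectors depend only on signs from earlier rounds. The first component of $w$ cancels the curvature caused by the earlier blocks of $B$:
$$f(v+\lambda w)=-\big\|e_i-\lambda(B-B^{<k})e_j\big\|^2=-1+\frac{\sigma_{ij}}{k}\lambda-\lambda^2\sum_{k'\in\mathcal K,\,k'\ge k}\frac1{4k'} .$$
The last sum is at most $1/(2k)$. Hence, (5) holds with $a=1/(2k)$.

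Let $\mathcal G$ be the event that

- each of the $k\times N$ sign blocks has spectral norm at most $8\sqrt N$, and
- $\|VB^{<k}e_j\|_\infty\le1$ for all $k$ and $j$.

Each entry of $VB^{<k}e_j$ is a sum of independent signs whose squared coefficients add up to at most $1/(2\sqrt N)$. By Hoeffding's inequality, it exceeds 1 in absolute value with probability at most $2e^{-\sqrt N}$. Together with Lemma 6, this shows that $\mathcal G$ fails with probability at most $|\mathcal K|\,(e^{-2N}+2N^2e^{-\sqrt N})$. For large $n$, this is below $1/4$.

On $\mathcal G$, all segments lie in $[-2,2]^{2N}\times\{0\}\subseteq\mathcal Y$, and
$$\|B\|^2\le\sum_{k\in\mathcal K}\frac{64N}{4k^2}\le22 .$$
Every point of $\mathcal Y$ satisfies $\|y'\|^2+\|y''\|^2\le8N$. Therefore, on $\mathcal Y$,
$$|f|\le(1+\|B\|^2)\,(\|y'\|^2+\|y''\|^2)/N\le184 .$$
For each $k$, there are $kN$ rounds with $a=1/(2k)$, so $\sum_ta_t=\frac14N\log_2N$. Lemma 4 yields $\mathbb E\sum_tR_t\ge\frac1{16}N\log_2N$ for some outcome in $\mathcal G$. Multiplying $f$ by $K/184$ proves (i).

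For the remaining parts, let $\Sigma=(\sigma_{ij})$ be a random $N\times N$ sign matrix, and let $\mathcal G$ be the event $\|\Sigma\|\le8\sqrt N$. By Lemma 6, it has probability at least $3/4$. There is one round for each pair $(i,j)$.

*(ii)* Let $B:=V\Sigma V^\top/N^2$, and let $|B|$ be its entrywise absolute value. Then $\|B\|_F=1$, which gives $\|\,|B|\,\|\le1$ and $\sum_{i,j}|B_{ij}|\le N$. On $\mathcal G$, we also have $\|B\|\le8/\sqrt N$. For $y=(y',y'',y''')\in\mathbb R^{3N}$ and $z_\pm:=(y''\pm y''')/2$, we set
$$f(y):=-65\|y'\|^2+2(y')^\top\big(Bz_-+|B|z_+\big)-\|z_-\|^2/N-\|z_+\|^2 .$$
On $\mathcal G$, this quadratic form is nonpositive and hence concave, because
$$2(y')^\top Bz_-\le64\|y'\|^2+\|z_-\|^2/N,\qquad2(y')^\top|B|z_+\le\|y'\|^2+\|z_+\|^2 .$$

The blocks that couple $y'$ with $y''$ and $y'''$ are $(|B|\pm B)/2$, which are nonnegative. The negative coefficients are exactly the first $3N$ diagonal entries and the entries that couple $y''_i$ with $y'''_i$. The absolute values of all coefficients sum to at most $65N+2N+N=68N$.

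For $v:=(Ve_i,0,0)$ and $w:=(0,Ve_j,-Ve_j)$, the segment lies in $[-1,1]^n$, and
$$f(v+\lambda w)=-65N+2\sigma_{ij}\lambda-\lambda^2 .$$
Lemma 4 gives $\mathbb E\sum_tR_t\ge N^2/4$. Dividing $f$ by the $\ell_1$-norm of its coefficients leaves the replies unchanged and yields $\mathbb E\sum_tR_t\ge N/272$.

*(iii)* Let $\mathcal Y$ have radius $\sqrt2$. Take $B:=\Sigma/\sqrt N$, $v:=(e_i,0)$, and $w:=(0,e_j)$. For two-point sets, we use the concave function $f(y)=-\|y'-By''\|^2$. For segments, we use $f(y)=2(y')^\top By''$, for which $b_t=0$. In both cases, $a_t=N^{-1/2}$, and $|f|\le130$ holds on $\mathcal Y$ in the event $\mathcal G$. Lemma 4 gives $\mathbb E\sum_tR_t\ge N^{3/2}/4$, and it remains to multiply $f$ by $K/130$. ∎

Let $\Theta$ consist of all concave quadratics bounded by $K$ on a cube or a ball. For $T\ge n^2$, Theorems 1 and 2(i) show that the best worst-case total error is of order exactly $Kn\log n$. Part (ii) satisfies all three assumptions of Molan et al. (2025), with their constant equal to 2, and shows that Corollary 1 is optimal up to a factor of $O(\log n)$.

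## 5. Case Studies

We check our assumptions for the two applications of Molan et al. (2025). We allow an arbitrary negative semidefinite matrix $Q^*$, which models interactions between items, and assume that the coefficients have $\ell_1$-norm at most 1.

**5.1. Continuous Knapsack Interdiction.** The follower's feasible set is $\{y\in[0,1]^n:w^\top y\le C,\ y_i\le1-x_i\text{ for all }i\}$. Corollary 1 applies with $\rho=1$ and bounds the total error by $2000\,n\ln(200n)$. The leader's objective depends on the unknown coefficients here, but this is harmless because Theorem 1 holds for any decisions $x_t$.

**5.2. Bilevel Pricing.** The follower maximizes $f_{\theta^*}(y)-x^\top y$ over a polytope with $0\le y\le y^+$. We take $p(x,y)=-x^\top y$ and apply Corollary 1 with $\rho=\|y^+\|_\infty$. If $Q^*$ is negative definite, Corollary 2 gives $\bar y_t-y_t\to0$. For bounded prices, the gap between the anticipated and the realized revenue therefore tends to zero. Molan et al. (2025) observe convergence of $\bar y_t-y_t$ numerically for the MWU method, without a guarantee.

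Their experiments use diagonal matrices. In that case, $d=2n$, and the lifted bounds are already linear in $n$. Our improvement over these bounds concerns matrices with many more than $n\log n$ unknown entries.

## 6. Conclusion

If the lower level is convex and the objective values are bounded as in Assumption 2, a quadratic objective can be learned with a total error of $O(Kn\log n)$, independently of the horizon. On cubes and balls, this order cannot be improved for worst-case leader decisions.

Several questions remain. First, a logarithmic gap is left between Corollary 1 and Theorem 2(ii) in the $\ell_1$-normalization. Second, we have not optimized the constants or analyzed inexact solutions in Line 3, and the MWU bound is smaller for short horizons. Third, our guarantees concern the prediction of the follower's replies. They do not imply that the leader's decisions approach those she would take under full information.

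## Appendix A. Auxiliary Results

Both of the following facts are standard. We include the proofs for completeness.

**Lemma 5.** *Let $P,P'\succ0$, let $W$ be symmetric, and suppose that $Z:=P^{1/2}WP^{1/2}$ satisfies $\|Z\|_F\le1/2$. Then*
$$\operatorname{tr}\big(W(P'-P)\big)-D(P',P)\le\|Z\|_F^2 .$$

*Proof.* With $X:=P^{-1/2}P'P^{-1/2}$, the left-hand side equals
$$-\operatorname{tr}Z-\operatorname{tr}\big((I-Z)X\big)+\ln\det X+n .$$
Every $\tilde X\succ0$ satisfies $\ln\det\tilde X\le\operatorname{tr}\tilde X-n$. We apply this to $\tilde X=(I-Z)^{1/2}X(I-Z)^{1/2}$ and obtain the upper bound $-\operatorname{tr}Z-\ln\det(I-Z)$. Each eigenvalue $z$ of $Z$ satisfies $|z|\le1/2$ and hence $-z-\ln(1-z)\le z^2$. Summing over the eigenvalues proves the claim. ∎

**Lemma 6.** *Let $\Sigma$ be a $k\times N$ matrix of independent uniform signs with $k\le N$. Then $\|\Sigma\|\le8\sqrt N$ holds with probability at least $1-e^{-2N}$.*

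*Proof.* Fix a unit vector $v$. The coordinates $\xi$ of $\Sigma v$ are independent and satisfy $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda$. With an independent standard normal variable $h$, we get
$$\mathbb Ee^{\xi^2/4}=\mathbb Ee^{h\xi/\sqrt2}\le\mathbb Ee^{h^2/4}=\sqrt2 .$$
By Markov's inequality, $\|\Sigma v\|>4\sqrt N$ has probability at most $2^{N/2}e^{-4N}$. The unit sphere has a $1/2$-net with at most $5^N$ points, and $\|\Sigma\|$ is at most twice the maximum of $\|\Sigma v\|$ over this net. The claim follows from $5\sqrt2\,e^{-4}<e^{-2}$. ∎
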